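# The Price of Carryover in Switchback Experiments with Autocorrelated Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequent switching between two policies cancels autocorrelated reward errors, but under carryover it drives the system into states that neither policy would visit. This paper determines the best accuracy that any adaptive design and any estimator can guarantee in this setting. For Markov decision processes with an arbitrary error covariance, we obtain the exact asymptotic minimax risk. It is attained by a design that switches only when the treated and control trajectories have merged, and that causes no distributional shift. For broad classes of stationary errors, we reduce the risk, up to constants, to an explicit formula in the size of the carryover, its duration and the error spectrum. In mixing environments with moderate carryover, combining slow and fast switching days attains this formula. Without mixing, every pre-scheduled switchback can lose a power of the horizon.

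## 1. Introduction

***Motivation.*** A platform comparing two policies over $n$ days, each with $T$ intervals, must decide when to switch. Wen et al. (2025) studied this question in a Markov decision process (MDP) with autocorrelated reward errors. They compared the alternating-day (AD) design with fixed-period switchbacks, under three standard estimators. Their theorem bounds the gain from switching below by an autocorrelation term minus a carryover penalty. They recommend rapid switching when carryover is weak and errors are positively correlated, and AD when carryover is strong. This leaves open how much accuracy carryover must cost, and which experiment pays no more than that.

***Challenges.***

1. The **design and the estimator** must be optimized together. With correlated errors, a reward is informative about the noise in other rewards, which the usual importance weights ignore.
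2. A lower bound must cover designs that use the **entire history**, including past rewards.
3. The answer should hold for **strong carryover**, so one cannot expand around a model without carryover.

***Contributions.*** We couple the always-treat and always-control trajectories and record when they agree. This record turns out to determine the worst-case design problem.

(i) We find the **exact minimax constant** for every error covariance, with a design and an estimator that attain it (Theorem 1). For errors with nonnegative partial correlations, tossing a fair coin whenever the trajectories agree is optimal within a factor of two (Theorem 2).

(ii) We derive a **spectral formula** (Theorem 3). Let $\delta$ bound the effect of one action on the next state, let $\tau$ be a mixing time, and let $R_{\max}$ bound the mean rewards. For stationary errors that are autoregressive or have nonnegative partial correlations, the minimax mean squared error (MSE) has order
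$$
\frac1{nT}\left\{R_{\max}^2\tau+\frac{H(0)+\delta\tau\,H(1-1/\tau)}{1+\delta\tau}\right\}.
$$
Here $H(u)$ is the harmonic mean of the error spectral density under the Poisson kernel of radius $u$. For first-order autoregressive errors, switching reduces the noise term by a large factor until $\tau$ reaches the *square* of the correlation time, however large $\delta$ is.

(iii) We show **what can be done with a pre-scheduled design**. In mixing environments with $\delta\tau\le1$ and nonnegative partial correlations, an equal mixture of AD days and rapidly switching days is rate-optimal (Theorem 4). Without mixing, and with long-memory errors, no pre-scheduled design improves on the rate of AD, whereas our design gains a power of $T$ (Theorem 5).

## 2. Related Works

***A/B testing.*** Farias et al. (2022) and Shi et al. (2023) model carryover by an MDP. Bojinov et al. (2023) optimize switchbacks under finite carryover, and Hu (2026) optimizes random run lengths for the Horvitz–Thompson estimator by a spectral criterion. Hu & Wager (2022) analyze burn-in estimators under mixing. Xiong et al. (2024) decompose the error of an importance sampling estimator under carryover and correlated outcomes. The closest work is Wen et al. (2025), whose model we adopt.

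***Off-policy evaluation.*** Our estimator is the double reinforcement learning estimator of Kallus & Uehara (2020), with new weights on the reward residuals. The weights are of generalized least squares type. Using neighbouring residuals to remove correlated noise is an old idea in field trials (Bartlett, 1978).

***Experimental design.*** Glynn et al. (2020) characterize efficient state-dependent designs for two Markov chains with conditionally independent rewards. Switching at a regeneration state also appears in their work. Li et al. (2023) derive optimal allocations that keep one action throughout a day. Sun et al. (2024) treat controlled ARMA models under a small-signal approximation, and Guo & Liang (2026) treat impulse-response models with independent errors. Wu et al. (2026) show that the best design for a doubly robust estimator can depend on the whole history, and search for it numerically. To our knowledge, no matching bounds over all designs and estimators were known for MDPs with a general reward covariance.

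We use several classical ideas: the duality behind $c$-optimal design (Elfving, 1952), the splitting of Markov kernels (Nummelin, 1978), the retrospective simulation of regeneration indicators (Mykland et al., 1995), and Kolmogorov's (1941) interpolation formula. Counterfactual MDP trajectories are simulated, for another purpose, by Oberst & Sontag (2019).

## 3. Preliminaries

***Data.*** Each day yields $(S_t,A_t,R_t)_{t\le T}$. States lie in a finite set $\mathcal S$, and actions lie in $\{-1,+1\}$.

***Model.*** We have $S_1\sim p_0$, $S_{t+1}\sim p_t(\cdot|A_t,S_t)$ and
$$R_t=r_t(A_t,S_t)+e_t,\qquad |r_t|\le R_{\max}.$$
The MDP $M=(p,r)$ is unknown. The vector $e$ has mean zero and a known positive definite covariance $\Sigma$, with inverse $Q$. It is independent of $S_1$ and of the transition noise. Different days use independent copies of these random inputs.

***Designs.*** A design chooses each action from all earlier observations and independent randomization. It is *pre-scheduled* if the actions of each day are fixed before that day begins.

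***Objective.*** Let $d_t^a$ be the law of $S_t$, and $V_t^a$ the value function, when action $a$ is always used. The target is
$$\mathrm{ATE}=\frac1T\sum_{t,s,a}a\,d^a_t(s)\,r_t(a,s).$$
The variance that the states contribute under AD is
$$
V_S(M)=\frac1{T^2}\Big\{\mathrm{Var}\big[V_1^+(S_1)-V_1^-(S_1)\big]+2\sum_{t<T}\sum_{s,a}d_t^a(s)\,\mathrm{Var}\big[V^a_{t+1}(S_{t+1})\mid S_t=s,A_t=a\big]\Big\}.
$$
For a class $\mathcal C$ of MDPs, write $\mathcal C_B=\{M\in\mathcal C:V_S(M)\le B\}$. Let $\mathcal R_n(\mathcal C)$ be the infimum, over all designs and estimators, of the largest MSE over $\mathcal C$ with Gaussian errors. All our upper bounds hold for every error law with covariance $\Sigma$.

***Carryover.*** We describe carryover by the times at which the two counterfactual trajectories may differ.

**Definition 1.** A *carryover process* is a Markov chain $Z=(Z_t)_{t\le T}$ on a finite set $\mathcal Z$ of *marks*. Each mark is either *merged* or *split*, and $Z_1$ is a fixed merged mark. An MDP *admits* $Z$ if $Z$ can be realized jointly with processes $X^+,X^-$, with $X_1^+=X_1^-\sim p_0$, so that:

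- (C1) Given the past of $(X^+,X^-,Z)$ up to time $t$, each $X^a_{t+1}$ has law $p_t(\cdot|a,X_t^a)$, and $Z_{t+1}$ follows its own transition law from $Z_t$.
- (C2) $X_t^+=X_t^-$ whenever $Z_t$ is merged.
- (C3) The law of $X_t^a$ given $Z_1,\dots,Z_t$ depends only on $Z_t$.

Let $\mathcal M(Z)$ be the class of MDPs that admit $Z$. Condition (C3) is automatic if each mark records the earlier marks. The definition does not require mixing. Our main example is the following mixing class.

**Assumption 1.** For all $t,s,a$ and some probability vectors $q_t$,
$$
\mathrm{TV}\big(p_t(\cdot|+,s),\,p_t(\cdot|-,s)\big)\le\delta,\qquad p_t(\cdot|a,s)\ge q_t/\tau .
$$

Call this class $\mathcal D(\delta,\tau)$. The first quantity is half the carryover measure of Wen et al. (2025). The second condition is weaker than their assumption that transitions are bounded away from zero. Throughout, $\tau\ge2$, $\lambda=1-1/\tau$ and $0\le\delta\le\lambda$. The last restriction loses nothing, because the second condition implies the first with $\delta=\lambda$.

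Define a carryover process $Z^{\delta,\tau}$ on the marks $(j,k)$, $0\le k\le j<T$, starting at $(0,0)$. A mark is merged when $k=0$. Every mark *resets* to $(0,0)$ with probability $1/\tau$. A merged mark moves to $(j+1,1)$ with probability $\delta$, and to $(j+1,0)$ with probability $\lambda-\delta$. A split mark moves to $(j+1,k+1)$ with probability $\lambda$.

**Lemma 1.** $\mathcal D(\delta,\tau)\subset\mathcal M(Z^{\delta,\tau})$.

## 4. Optimality of Merge-Triggered Designs

***Toy example.*** Take $T=2$. With probability $\delta$, the state $S_2$ carries a trace of $A_1$; otherwise it is neutral. Suppose both errors contain a large common day effect. AD retains this effect. Always switching never observes a trace followed by the same action, so it cannot identify the ATE.

Instead, draw $A_1$ by a fair coin, keep it after a trace, and toss a new coin otherwise. Weight the two reward residuals by
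$$
W=A_1(1,-1)\times\begin{cases}-1&\text{after a trace},\\ 2/(1-\delta)&\text{if neutral and }A_2=-A_1,\\ 2\delta/(1-\delta)&\text{if neutral and }A_2=A_1.\end{cases}
$$
Given $A_t=a$, the state has law $d_t^a$. Also $\mathbb E(W_t|S_t,A_t)=A_t$, as for the usual weights under AD. But $W_1+W_2=0$, so the day effect cancels exactly, for every $\delta<1$.

### 4.1 Methods

***Schedules.*** A *schedule* is a sign vector $\xi$ such that $\xi_t$ is a function of $Z_1,\dots,Z_t$, and $\xi_t=\xi_{t-1}$ whenever $Z_t$ is split. A *plan* consists of a randomly selected schedule and a weight vector $W$. The selection is independent of $Z$ and gives $\xi$ and $-\xi$ equal probability. The weights are functions of $Z$ and the selected schedule, and satisfy
$$\mathbb E\big[W_t\mathbb 1(\xi_t=a)\mid Z_t\big]=a/2.\tag{1}$$
The *cost* of the plan is $\mathbb E\,W^\top\Sigma W$. Randomized AD is the plan with constant $\xi$ and $W=\xi$. Its cost is $\mathbf 1^\top\Sigma\mathbf 1$.

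***Optimal plan.*** For functions $h_t:\mathcal Z\to\mathbb R$, write $h$ for the vector $(h_t(Z_t))_t$, and $\xi h$ for its entrywise product with $\xi$. Define
$$
\Lambda=\max_h\min_{\xi}\ \mathbb E\big[2\cdot\mathbf 1^\top h-(\xi h)^\top Q(\xi h)\big].\tag{2}
$$
This finite concave program involves only $Z$ and $\Sigma$.

**Lemma 2.** There is a plan of cost $\Lambda$ with $W=Q(\xi h^*)$, where $h^*$ solves (2). Moreover, $\mathbb E\,\mathbf 1^\top h^*=\Lambda$, and $\mathbb E(\xi h^*)^\top Q(\xi h^*)\le\Lambda$ for every schedule.

***Implementation.*** Marks are not observed, so we simulate them from a fitted model. Below, $\mathcal C$ is either $\mathcal M(Z)$, or $\mathcal D(\delta,\tau)$ with $Z=Z^{\delta,\tau}$.

> **Algorithm 1 (merge-triggered switchback).**
>
> 1. Run $n_0=\lceil n^{3/4}\rceil$ pilot days with independent fair actions. Fit a transition model $\hat p$ from $\mathcal C$ and rewards $\hat r$, as in Appendix A.2. Compute their value functions $\hat V$, and fix a coupling for $\hat p$.
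> 2. On each remaining day, select a schedule and set $X_1^\pm=S_1$. At time $t$, play $A_t=\xi_t$ and set $X_{t+1}^{A_t}=S_{t+1}$. Draw $(X_{t+1}^{-A_t},Z_{t+1})$ from its conditional law under the coupling. If an observed state is impossible under $\hat p$, finish the day arbitrarily and set $W=0$.
> 3. Output the average of $\psi/T$ over these days, where $U_t=A_t$ and
> $$\psi=\hat V_1^+(S_1)-\hat V_1^-(S_1)+2\sum_{t<T}U_t\big[\hat V^{A_t}_{t+1}(S_{t+1})-(\hat p_t\hat V^{A_t}_{t+1})(A_t,S_t)\big]+2\sum_tW_t\big[R_t-\hat r_t(A_t,S_t)\big].$$

When $\hat p=p$, the law of $S_t$ given $A_t=a$ is exactly $d_t^a$ (Appendix A.1). The design therefore switches without any distributional shift.

### 4.2 Theoretical analysis

**Proposition 1.** For every plan, Algorithm 1 satisfies, uniformly over $M\in\mathcal C$,
$$n\,\mathrm{MSE}\le V_S(M)+\frac{4\,\mathbb E\,W^\top\Sigma W}{T^2}+O(n^{-1/8}).$$

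Taking $\xi$ constant in (2) gives $\Lambda\le\mathbf 1^\top\Sigma\mathbf 1$. The optimal plan is thus asymptotically at least as accurate as the AD plan at every MDP in the class, with no carryover penalty. No experiment has a better worst case.

**Theorem 1 (Exact minimax risk).** Let $\Sigma$ be arbitrary, $B>0$, $|\mathcal S|\ge2|\mathcal Z|$ and $R_{\max}\ge T\sqrt B/2$. For either choice of $\mathcal C$,
$$\lim_{n\to\infty}n\,\mathcal R_n(\mathcal C_B)=B+\frac{4\Lambda}{T^2}.$$

The conditions on $|\mathcal S|$ and $R_{\max}$ serve only to place the least favourable MDP in the class.

We next simplify the design. Partition the day into *blocks*, each consisting of a merged time and the split times that follow it. The *coin design* gives the blocks independent fair signs, and does not use $\Sigma$. Put
$$
\Lambda_0=\max_h\ \mathbb E\sum_{\text{blocks }I}\big[2\cdot\mathbf 1^\top h_I-h_I^\top Q_{II}h_I\big].\tag{3}
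$$
Let $\kappa$ be any number such that $x^\top Qx\le\kappa\sum_Ix_I^\top Q_{II}x_I$ for all vectors $x$ and all partitions of the day into intervals $I$.

**Theorem 2 (Fair coins).** The coin design has weights of cost $\Lambda_0$, and
$$
\Lambda_0/\kappa\ \le\ \Lambda\ \le\ \Lambda_0\ \le\ \mathbb E\sum_{\text{blocks }I}\mathbf 1^\top (Q_{II})^{-1}\mathbf 1 .
$$
One may take $\kappa=2$ if the partial correlations are nonnegative, that is, if $Q_{st}\le0$ for $s\ne t$. One may take $\kappa=m+1$ for autoregressive errors of order $m$.

For Gaussian errors, the last summand is the variance of $\sum_{t\in I}e_t$ given all errors outside $I$. A block therefore costs at most the part of its noise that cannot be predicted from the rest of the day.

Now let $e$ be a segment of a stationary sequence with variance $\sigma^2$. Write $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^\pi g$. Let $f$ be the density of the absolutely continuous part of the spectrum, normalized so that white noise has $f=\sigma^2$. Assume that $1/f$ is integrable, and define
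$$
K_u(\omega)=\frac{1-u^2}{|e^{i\omega}-u|^2},\qquad H(u)=\frac1{\langle K_u/f\rangle},\qquad G=\frac{H(0)+\delta\tau H(\lambda)}{1+\delta\tau}.
$$

**Theorem 3 (Spectral formula).** Suppose one $\kappa$ is valid for all $T$. For $Z=Z^{\delta,\tau}$,
$$
\frac G{2\kappa}\le\liminf_{T\to\infty}\frac\Lambda T\le\limsup_{T\to\infty}\frac\Lambda T\le128\,G .
$$
For all large $T$ and $|\mathcal S|\ge T(T+1)$, every limit point of $nT\,\mathcal R_n(\mathcal D(\delta,\tau))$ as $n\to\infty$ lies between $c(R_{\max}^2\tau+G/\kappa)$ and $C(R_{\max}^2\tau+G)$. The constants $c,C>0$ are universal.

The counterpart of $G$ under AD is $G_{\rm AD}=\mathbf 1^\top\Sigma\mathbf 1/T$, and no estimator can reduce it (Appendix A.3). In the next three cases $\kappa=2$ is valid.

**Corollary 1 (Autoregressive).** If $\Sigma_{st}=\sigma^2\rho^{|s-t|}$ with $|\rho|<1$, then $H(u)=\sigma^2(1-\rho^2)/(1+\rho^2-2\rho u)$. For $\rho\ge1/2$ and correlation time $\ell=1/(1-\rho)$,
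$$\lim_{T\to\infty}G/G_{\rm AD}\ \asymp\ \ell^{-2}+\min(1,\delta\tau)\min(1,\tau/\ell^2).$$

**Corollary 2 (Exchangeable).** If all correlations equal $\rho\in[0,1)$, then $G=\sigma^2(1-\rho)$ for all $\delta$ and $\tau$, whereas $G_{\rm AD}=G+\sigma^2\rho T$.

**Corollary 3 (Long memory).** If the errors have spectral density $f(\omega)=|2\sin(\omega/2)|^{-\alpha}$ with $0<\alpha<1$, then $G\asymp1+\min(1,\delta\tau)\tau^\alpha$, whereas $G_{\rm AD}\asymp T^\alpha$. The constants depend only on $\alpha$.

We finally ask whether the design must react to the state. The *two-speed design* runs the same pilot. It then makes each day, with equal probability, a *slow* day with one random action or a *fast* day with independent fair actions. It is pre-scheduled and has no tuning parameter.

**Theorem 4 (Two speeds suffice under mixing).** In the setting of Theorem 3, suppose that the partial correlations are nonnegative for all $T$, and that $\delta\tau\le1$. The two-speed design has an estimator with
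$$
\limsup_{n\to\infty}\ \sup_{M\in\mathcal D(\delta,\tau)}\big[n\,\mathrm{MSE}-2V_S(M)\big]\le\frac{64\,G+o(1)}T\qquad(T\to\infty).
$$
For large $T$, it therefore attains the minimax risk in Theorem 3 within a universal factor.

**Theorem 5 (Pre-scheduling fails without mixing).** Take the errors of Corollary 3, $\delta>0$, $|\mathcal S|\ge4$, and the class $\mathcal M(Z^{\delta,\tau})_{1/T}$. All pre-scheduled designs and estimators satisfy
$$\liminf_{n\to\infty}\ n\sup_M\mathrm{MSE}\ \ge\ c_\alpha\,\delta^\alpha\,T^{\alpha-1},$$
with $c_\alpha>0$. For Algorithm 1 with the optimal plan, the corresponding upper limit is $O(1/T)$.

## 5. Discussion

The results suggest the following workflow.

(i) Estimate the error spectrum from A/A data, and compare $G$ with $G_{\rm AD}$ for plausible $\delta$ and $\tau$. If they are comparable, no design improves the worst-case error of AD by more than a factor depending on $\kappa$.

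(ii) Otherwise, if the conditions of Theorem 4 are plausible, run both slow and fast days. The fast days measure the direct effect at merged times, and the slow days measure the rest.

(iii) If carryover is stronger, or an ill-timed switch can have lasting effects, use merge-triggered switching.

The weights matter as much as the design. Since (1) does not involve $\Sigma$, weights computed from a wrong covariance remain valid, and only their cost changes.

The analysis has limits. It takes $n\to\infty$ first, and the remainder constant in Proposition 1 can be exponential in $T$, so it gives no guarantee for short experiments. Optimality is in the worst case over a class, and further structure, such as linearity, may permit smaller errors. We have not determined the best pre-scheduled design for mixing environments with large $\delta\tau$.

## Appendix A. Proofs of Theorems and Corollaries

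### A.1 Couplings and plans

**Proof of Lemma 1.** The measures $p_t(\cdot|a,s)-q_t/\tau$, $a=\pm1$, have mass $\lambda$. Their pointwise minimum has mass at least $\lambda-\delta$. Scaling this minimum down gives a decomposition into nonnegative measures,
$$p_t(\cdot|a,s)=q_t/\tau+m_t(\cdot|s)+m_t^a(\cdot|s),\tag{4}$$
of masses $1/\tau$, $\lambda-\delta$ and $\delta$.

At a merged time, identify these components with the three moves of $Z$. For the first two, draw one common next state from the normalized component. For the third, draw each $X^a_{t+1}$ from its own normalized component. At a split time, a reset draws one common state from $q_t$. Otherwise, draw each $X_{t+1}^a$ from $[p_t(\cdot|a,X_t^a)-q_t/\tau]/\lambda$.

The move probabilities do not depend on the states, so (C1) and (C2) hold. Given the marks, the law of $X_t^a$ is determined by the moves since the last reset, or since time 1 if there was none. The mark $Z_t$ determines these moves, which proves (C3). ∎

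**Absence of distributional shift.** Generate $(X^+,X^-,Z)$ from the coupling, select a schedule independently, and put $A_t=\xi_t$ and $S_t=X_t^{\xi_t}$. Signs change only at merged times, so $S_{t+1}=X_{t+1}^{\xi_t}$. By (C1), this state has conditional law $p_t(\cdot|A_t,S_t)$. Hence this construction has the same law as Step 2 of Algorithm 1 with $\hat p=p$.

By (C1), future marks are independent of $X_t^a$ given the marks up to time $t$. With (C3), this gives $\mathbb P(X_t^a=s|Z)=\mathbb P(X_t^a=s|Z_t)$. Conditioning on $Z$ and the schedule, and using (1),
$$
\mathbb E[W_t\mathbb 1(S_t=s,A_t=a)]=\mathbb E\big[W_t\mathbb 1(\xi_t=a)\,\mathbb P(X_t^a=s|Z_t)\big]=\tfrac a2d_t^a(s).\tag{5}
$$
Likewise, $\mathbb P(\xi_t=a|Z)=1/2$ gives $\mathbb P(S_t=s,A_t=a)=d_t^a(s)/2$.

**Proof of Lemma 2.** Discard pairs $(t,z)$ of probability zero. Let $F(h,\mu)$ be the objective in (2), averaged over a distribution $\mu$ on the finitely many schedules. It is concave in $h$ and linear in $\mu$. It vanishes at $h=0$ and is negative outside a ball that does not depend on $\mu$. The minimax theorem therefore gives a saddle point $(h^*,\mu^*)$ with value $\Lambda$. Replacing $\xi$ by $-\xi$ leaves $F$ unchanged, so we may take $\mu^*$ symmetric.

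Put $W=Q(\xi h^*)$. The first-order condition in $h$ is $\mathbb E(\xi_tW_t|Z_t)=1$, and symmetry gives $\mathbb E(W_t|Z_t)=0$. Since $\mathbb 1(\xi_t=a)=(1+a\xi_t)/2$, condition (1) follows. Further,
$$\mathbb E\,W^\top\Sigma W=\mathbb E(\xi h^*)^\top Q(\xi h^*)=\sum_t\mathbb E[h_t^*\xi_tW_t]=\mathbb E\,\mathbf 1^\top h^*.$$
This common value equals $F(h^*,\mu^*)=\Lambda$. The last claim holds because $\mu^*$ minimizes $F(h^*,\cdot)$. ∎

### A.2 Proof of Proposition 1

We prove a version that also covers Theorem 4. Write $\chi=\mathbb 1(S_t=s,A_t=a)$.

**Lemma 3.** Suppose each transition model $\hat p$ in $\mathcal C$ is assigned a within-day design and weights $U,W$ that use only states, actions and auxiliary randomization. Suppose the weights are bounded uniformly in $\hat p$, and $U_t$ is determined before $S_{t+1}$. Assume that, when the true transitions equal $\hat p$,
$$
\mathbb E[U_t\chi]=\mathbb E[W_t\chi]=\tfrac a2\hat d_t^a(s),\qquad\mathbb E[U_t^2\chi]=\tfrac k2\hat d^a_t(s),\qquad\mathbb E\,W^\top\Sigma W=v,
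$$
for constants $k\ge1$ and $v$. Then the estimator in Algorithm 1 satisfies $n\,\mathrm{MSE}\le kV_S(M)+4v/T^2+O(n^{-1/8})$, uniformly over $\mathcal C$.

By Appendix A.1, Proposition 1 is the case $k=1$.

**Proof.** Constants $C$ here do not depend on $n$ or $M$. Let $\mu_t(s,a)$ be the law of $(S_t,A_t)$ on a pilot day. Comparing path probabilities shows that every design satisfies
$$\mathbb P(S_t=s,A_t=a)\le2^T\mu_t(s,a).\tag{6}$$

*Step 1: the pilot.* Let $P_p$ be the law of a pilot state–action path, and $\tilde P$ its empirical law. Write $d_H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Choose $\hat p$ to minimize $d_H(P_{\hat p},\tilde P)$ over a finite $n_0^{-1}$-net of the class in this distance. Let $\hat r$ be the cell means truncated to $[-R_{\max},R_{\max}]$, with zero in empty cells. Define
$$
\varepsilon^2=\|\hat p_0-p_0\|_1^2+\sum_{t<T,s,a}\mu_t(s,a)\|(\hat p_t-p_t)(\cdot|a,s)\|_1^2,\qquad\eta^2=\sum_{t,s,a}\mu_t(s,a)(\hat r_t-r_t)^2(a,s).
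$$

A binomial variable $N$ with mean $m$ has $\mathbb E(\sqrt N-\sqrt m)^4\le4$. To see this, bound the fourth power by $(N-m)^4/m^2$ if $m\ge1$, and by $(N-m)^2$ otherwise. Since $d_H(P_{\hat p},P_p)\le2d_H(\tilde P,P_p)+n_0^{-1}$, we get $\mathbb E\,d_H^4(P_{\hat p},P_p)\le Cn_0^{-2}$.

Taking marginals does not increase $d_H$. For masses $\mu,\hat\mu\ge0$ and probability vectors $p,\hat p$, the triangle inequality gives
$$\sqrt\mu\,\|p-\hat p\|_1\le2\sqrt\mu\,\|\sqrt p-\sqrt{\hat p}\|_2\le4\|\sqrt{\mu p}-\sqrt{\hat\mu\hat p}\|_2 .$$
Hence $\mathbb E\varepsilon^4\le Cn_0^{-2}$.

Given the pilot states and actions, which determine $\varepsilon$, the mean of $\eta^2$ is at most $C\sum\mu_t(s,a)/(N_t(s,a)+1)$, where $N_t(s,a)$ is the cell count. A binomial$(n_0,\mu)$ count has $\mathbb E(N+1)^{-2}\le2/(n_0\mu)^2$. By Cauchy–Schwarz,
$$\mathbb E(\varepsilon+\eta)\le Cn_0^{-1/2},\qquad\mathbb E[\varepsilon(\varepsilon^2+\eta^2)]\le Cn_0^{-3/2}.\tag{7}$$

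*Step 2: bias.* Condition on the pilot. Run the resulting design under $p$ and under $\hat p$, coupled until the states first differ. By (6), they differ with probability at most $C\varepsilon$. The same argument gives $\|d_t^a-\hat d_t^a\|_1\le C\varepsilon$. Under the true $p$, define
$$\alpha_t(s,a)=2\mathbb E[U_t\chi]-ad_t^a(s),\qquad\beta_t(s,a)=2\mathbb E[W_t\chi]-ad_t^a(s).$$
Both are at most $C\varepsilon$ in absolute value. By (6), they are also at most $C\mu_t(s,a)$, and hence at most $C\sqrt{\varepsilon\mu_t(s,a)}$.

Set $\hat V_{T+1}=0$. Telescoping the Bellman equations gives
$$
(V_t^a-\hat V_t^a)(s)=\mathbb E^a\Big[\sum_{j\ge t}\big\{r_j-\hat r_j+(p_j-\hat p_j)\hat V^a_{j+1}\big\}(a,S_j)\,\Big|\,S_t=s\Big],\tag{8}
$$
where $\mathbb E^a$ uses action $a$ throughout. Applying (8) at $t=1$,
$$
\mathbb E\psi-T\cdot\mathrm{ATE}=\sum_{t,s,a}\Big\{\alpha_t(s,a)\,[(p_t-\hat p_t)\hat V^a_{t+1}](a,s)+\beta_t(s,a)\,(r_t-\hat r_t)(a,s)\Big\}.
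$$
The squared conditional bias is therefore at most $C\varepsilon(\varepsilon^2+\eta^2)$.

*Step 3: variance.* The error $e$ is independent of the day's states, actions and weights. Thus $2W^\top e$ is uncorrelated with $\psi-2W^\top e$, and its variance is at most $4v+C\varepsilon$.

Let $D$ be $\psi$ without its last sum, computed with the true $V$ and $p$. Martingale orthogonality and the condition on $U_t^2$ give $\mathrm{Var}\,D\le kT^2V_S(M)+C\varepsilon$.

Apply Jensen's inequality to (8), and apply (6) to the design that changes to constant action $a$ at time $t$. This bounds the $L^2$ norm of $(\hat V_t^a-V_t^a)(S_t)$ by $C(\varepsilon+\eta)$. The same bound then holds for $\psi-2W^\top e-D$. This variable and $D$ are bounded, so
$$\mathrm{Var}\,\psi\le kT^2V_S(M)+4v+C(\varepsilon+\eta).$$

The last $n-n_0$ days are conditionally i.i.d. By (7), the total remainder in $n\,\mathrm{MSE}$ is $O(n_0/n+n_0^{-1/2}+nn_0^{-3/2})=O(n^{-1/8})$. ∎

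### A.3 Proof of Theorem 1

We use the van Trees inequality (Gill & Levit, 1995). Consider a smooth model on $|\theta|\le\theta_0$ with Fisher information at most $I_n$. Take a smooth prior density that vanishes at the endpoints and has finite information $J$. Then every estimator of $c\theta$ has Bayes MSE at least $c^2/(I_n+J)$. Thus, if $\mathrm{ATE}=c\theta$ and each day has information at most $i$ given the earlier days,
$$\liminf_n\ n\sup_\theta\mathrm{MSE}\ge c^2/i.\tag{9}$$

**Lemma 4.** Suppose the errors are Gaussian, and put $x_t=\partial_\theta r_t(A_t,S_t)$. Under any design, the rewards of a day contribute $\mathbb E\,x^\top Qx$ to its Fisher information.

**Proof.** Factor the likelihood chronologically. The design's factors do not involve $\theta$. The reward factors multiply to the $N(0,\Sigma)$ density at $R-r$, whose score is $x^\top Qe$. Write $Q=\Gamma^\top\Gamma$, where $\Gamma$ is lower triangular and $\Gamma e$ is the vector of standardized innovations. The score is $\sum_t(\Gamma x)_t(\Gamma e)_t$. The first factor is known before $R_t$, and the second is standard normal given that history. These terms and the scores of the states are therefore orthogonal martingale increments. The reward terms have total variance $\mathbb E\|\Gamma x\|^2$. ∎

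For example, under AD the rewards $r_t(a,s)=\theta a(\Sigma\mathbf 1)_t$ give $i=\mathbf 1^\top\Sigma\mathbf 1$ and $c=2i/T$. No estimator then improves on $4G_{\rm AD}/T$.

**Proof of the theorem.** Lemma 2 and Proposition 1 give the upper bound. For the lower bound, fix $0<B'<B$ and construct an MDP that displays its marks.

The initial state is a sign $Y$ with mean $\theta\sqrt{B'}$. For $t\ge2$, the state is $Z_t$ if this mark is merged. If it is split, the state is $Z_t$ together with a label, namely the action taken at the last merged time. The marks follow their own law, whatever $Y$ and the actions are. Let $\xi_t$ be $A_t$ at merged times and the label at split times. This is a function of $(S_t,A_t)$, so we can set
$$
r_t=\frac{2\theta}T\,\xi_th_t^*(Z_t)+\mathbb 1(t=1)\frac{T\sqrt{B'}}2A_1Y .
$$
At most $2|\mathcal Z|$ states are used at each time. Unused states have reward zero.

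This MDP admits $Z$: give $X^a$ the label $a$ at all split times. If $Z=Z^{\delta,\tau}$, send unused states to $(0,0)$. Then Assumption 1 holds, because every state resets with probability at least $1/\tau$, and the action affects the transition only at a new split. At $\theta=0$ we have $V_S=B'<B$ and $\max|r_t|<R_{\max}$. By continuity, the family lies in $\mathcal C_B$ for small $\theta_0$.

Under constant action $a$, we have $\xi_t=a$. Lemma 2 then gives $\mathrm{ATE}=(B'+4\Lambda/T^2)\theta$.

Now take any design. Condition on the earlier days, the design's randomization, $Y$ and the day's error vector. These are independent of $Z$. Given them, $\xi_t$ is a function of $Z_1,\dots,Z_t$ and does not change at split times. So $\xi$ is a schedule, even if the design uses past rewards. By Lemmas 2 and 4, the information in a day is at most
$$\frac{B'}{1-B'\theta_0^2}+\frac{4\Lambda}{T^2}.$$
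Apply (9), then let $\theta_0\downarrow0$ and $B'\uparrow B$. ∎

### A.4 Proof of Theorem 2

Under the coin design, cross terms between blocks vanish given $Z$. The averaged objective in (2) is therefore the objective in (3), and $\Lambda\le\Lambda_0$. The first-order argument of Lemma 2, applied to the maximizer in (3), gives weights of cost $\Lambda_0$. Maximizing over each $h_I$ without constraint gives the last inequality of the theorem.

Every schedule is constant on blocks, so $(\xi h)^\top Q(\xi h)\le\kappa\sum_Ih_I^\top Q_{II}h_I$. Substituting the maximizer in (3), divided by $\kappa$, into (2) gives $\Lambda\ge\Lambda_0/\kappa$.

Suppose $Q_{st}\le0$ for $s\neq t$. The form $2\sum_Ix_I^\top Q_{II}x_I-x^\top Qx$ has the diagonal of $Q$, and off-diagonal entries $\pm Q_{st}$. It is thus at least $|x|^\top Q|x|\ge0$, so $\kappa=2$ is valid.

For autoregressive errors of order $m$, we have $Q_{st}=0$ when $|s-t|>m$. Colour consecutive intervals cyclically with $m+1$ colours. Distinct intervals of one colour are $Q$-orthogonal. Cauchy–Schwarz over the colours gives $\kappa=m+1$. ∎

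### A.5 Proofs of Theorem 3 and Corollaries 1–3

Let $c_k$ be the Fourier coefficients of $1/f$, so that $1/H(u)=\sum_kc_ku^{|k|}$. Write $\hat x(\omega)=\sum_tx_te^{it\omega}$. A limit *in the interior* means $\min(t,T-t)\to\infty$.

**Lemma 5.** We have $x^\top Qx\le\langle|\hat x|^2/f\rangle$ for all $x$. For fixed $i,j$, we have $Q_{t+i,t+j}\to c_{i-j}$ in the interior.

**Proof.** Let $F$ be the spectral measure. Put $g=\hat x/f$, except on a Lebesgue-null set carrying the singular part of $F$, where $g=0$. Over complex vectors $w$ supported in the day,
$$x^\top Qx=\max_w\,(2\,\mathrm{Re}\,w^*x-w^*\Sigma w)=\|g\|^2_{L^2(F)}-\min_w\|\hat w-g\|^2_{L^2(F)}.$$
The first term is $\langle|\hat x|^2/f\rangle$. Trigonometric polynomials are dense in $L^2(F)$, so the second term vanishes as the day extends in both directions around a fixed $x$. Polarization gives the limit of the entries. ∎

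**Lemma 6.** For $0\le u<1$,
$$H(u)\le2H(u^2),\qquad K_u(\theta-\omega)\ge\frac{K_u(\theta)K_u(\omega)}{2K_u(0)}.$$

**Proof.** The ratio $K_{u^2}/K_u$ is monotone in $\cos\omega$. Its endpoint values are $(1+u^2)/(1+u)^2$ and the reciprocal, both at most 2. This proves the first claim. For the second,
$$|e^{i(\theta-\omega)}-u|\le|e^{i\theta}-u|\Big(1+\frac{u|1-e^{i\omega}|}{1-u}\Big).$$
Since $|e^{i\omega}-u|^2=(1-u)^2+u|1-e^{i\omega}|^2$, the square of the bracket is at most $2K_u(0)/K_u(\omega)$. ∎

Let $\nu_t$ be the probability that $Z_t$ is split. Then $\nu_1=0$ and $\nu_{t+1}=\delta+(\lambda-\delta)\nu_t$. Hence $\nu_t$ increases to $\nu=\delta\tau/(1+\delta\tau)$, and $G=(1-\nu)H(0)+\nu H(\lambda)$.

**Lower bound on $\Lambda$.** In (3), take $h_t=H(0)$ at merged times and zero otherwise. Since $Q_{tt}\le c_0$, we get $\liminf\Lambda_0/T\ge(1-\nu)H(0)$.

Next take $h_t=H(\lambda)$ at split times and zero otherwise. Times $s,t$ are both split and in the same block with probability $\nu_{\min(s,t)}\lambda^{|s-t|}$. By Lemma 5, the quadratic term in (3) is at most
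$$H(\lambda)^2\sum_{s,t}c_{s-t}\,\nu_{\min(s,t)}\lambda^{|s-t|}=T\nu H(\lambda)+o(T).$$
Thus $\liminf\Lambda_0/T\ge\nu H(\lambda)$. The larger of the two bounds is at least $G/2$. Theorem 2 now gives the lower bound.

**Upper bound on $\Lambda$.** Condition on a merged value of $Z_t$. Before truncation at the end of the day, the block starting at $t$ has length $L$ with $\mathbb P(L>i)=\delta\lambda^{i-1}$ for $i\ge1$. On $\{L>i\}$, the mark $Z_{t+i}$ is determined. The block's contribution to (3) is therefore at most
$$
v_t=\sup_y\ \mathbb E\Big[2\sum_{0\le i<L}y_i-\sum_{0\le i,j<L}y_iy_jQ_{t+i,t+j}\Big],
$$
where $y$ is deterministic and the sums stop at the end of the day.

Put $u=\lambda^{1/4}$. Represent $L=\min(N,L')$ by independent positive integers with
$$\mathbb P(L'>i)=u^{2i},\qquad\mathbb P(N>i)=(\delta/\lambda)u^{2i}\qquad(i\ge1).$$
Letting $y$ depend on $N$ gives $v_t\le\mathbb E\,v_t(N)$, where $v_t(N)$ is the supremum conditional on $N$. As $(Q_{II})^{-1}\preceq\Sigma_{II}$, we have $0\le v_t(N)\le N^2\sigma^2$.

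For fixed $N$ this is a finite quadratic problem. By Lemma 5, its matrix converges in the interior to a positive definite limit, so $v_t(N)$ converges to some $v(N)$. In particular, $v(1)=H(0)$. For general $N$, substitute $x_i=u^iy_i$ and use $2\max(i,j)=i+j+|i-j|$:
$$
v(N)=\sup_{x\in\mathbb R^N}\Big[2\sum_ix_iu^i-\sum_{i,j}x_ix_jc_{i-j}u^{|i-j|}\Big]=\sup_x\big[2\langle\hat xK_u\rangle-\langle|\hat x|^2\varphi\rangle\big]\le\langle K_u^2/\varphi\rangle .
$$
Here $\varphi(\omega)=\langle K_u(\cdot-\omega)/f\rangle$. Lemma 6 gives $\varphi\ge K_u/[2K_u(0)H(u)]$ and $H(u)\le4H(\lambda)$. Also $\langle K_u\rangle=1$ and $K_u(0)=\tau(1+u)^2(1+u^2)\le8\tau$. Hence
$$v(N)\le2K_u(0)H(u)\le64\,\tau H(\lambda).$$
Since $\mathbb P(N>1)\le2\delta$, dominated convergence gives $\limsup v_t\le H(0)+128\,\delta\tau H(\lambda)$ in the interior. The $v_t$ are uniformly bounded, and $\Lambda\le\Lambda_0\le\sum_t(1-\nu_t)v_t$. This proves the upper bound.

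**The risk.** The martingale decomposition of the total mean reward gives $T^2V_S\le2\sum_a\mathrm{Var}^a(\sum_tr_t(a,S_t))$. Under Assumption 1, each transition contracts the oscillation of a function by $\lambda$. Mean rewards $k$ steps apart therefore have covariance at most $R_{\max}^2\lambda^k$, and
$$V_S\le8R_{\max}^2\tau/T.\tag{10}$$
Proposition 1 now gives the upper bound on the risk. Theorem 1 with small $B$ gives $\liminf n\mathcal R_n\ge4\Lambda/T^2$.

For the remaining term, let the state be a sign. Draw it with mean $\theta$ at time 1, and redraw it in the same way with probability $1/\tau$ at each step. Set $r_t=R_{\max}A_tS_t$. This MDP lies in $\mathcal D(\delta,\tau)$ and has $\mathrm{ATE}=2R_{\max}\theta$. Even if the redraw times are revealed, a day has information at most $(1+T/\tau)/(1-\theta^2)$. For $T\ge\tau$, (9) gives $\liminf n\mathcal R_n\ge2R_{\max}^2\tau/T$. Averaging the two lower bounds completes the proof. ∎

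**Proof of Corollary 1.** We have $1/f=(1+\rho^2-2\rho\cos\omega)/[\sigma^2(1-\rho^2)]$ and $\langle K_u\cos\rangle=u$, which gives $H$. For $\rho\ge1/2$, it follows that $H(0)\asymp\sigma^2/\ell$ and $H(0)\le H(\lambda)\asymp\sigma^2\min(\ell,\tau/\ell)$. Finally, $G_{\rm AD}\to\sigma^2(1+\rho)\ell$. ∎

**Proof of Corollary 2.** The day effect is an atom of the spectrum at zero, so $f=\sigma^2(1-\rho)$. The Sherman–Morrison formula shows that $Q_{st}\le0$ for $s\ne t$. ∎

**Proof of Corollary 3.** On $[-\pi,\pi]$ we have $K_\lambda\asymp\tau/(1+\tau^2\omega^2)$. Integration gives $H(\lambda)\asymp\tau^\alpha$ and $H(0)\asymp1$. Integrating $f$ against the Fejér kernel gives $G_{\rm AD}\asymp T^\alpha$.

It remains to check the signs of $Q$. In the binomial series of $1/f=2^{\alpha/2}(1-\cos\omega)^{\alpha/2}$, every positive power of $\cos\omega$ has a negative coefficient. Hence $c_k\le0$ for $k\ne0$. Let $P$ be the operator on $\ell^2(\mathbb Z)$ with symbol $1/f+\epsilon$, let $I=\{1,\dots,T\}$, and let $J$ be its complement. The series $P_{JJ}^{-1}=\|P\|^{-1}\sum_{k\ge0}(\mathrm{Id}-P_{JJ}/\|P\|)^k$ has nonnegative entries. So
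$$[(P^{-1})_{II}]^{-1}=P_{II}-P_{IJ}P_{JJ}^{-1}P_{JI}$$
has nonpositive off-diagonal entries. As $\epsilon\downarrow0$, this matrix converges to $Q$. ∎

### A.6 Proof of Theorem 4

We verify Lemma 3, so assume $\hat p=p$. Generate marks by drawing, given each observed transition, the component that produced it. Use (4) at merged times, and the reset decomposition at split times. Then $Z$ has the law of $Z^{\delta,\tau}$ and is independent of the actions. On a slow day with action $a$, the pair $(S,Z)$ has the law of $(X^a,Z)$. On any day, given $Z$ and the actions, the state at a merged time $t$ has the law of $X_t^\pm$ given $Z_t$. Put
$$b_t=\frac{\mathbb 1(Z_t\text{ merged})}{1-\nu_t},\qquad g_t=1-b_t .$$

*Fast days.* Let $J$ be the set of merged times $t$ such that $t=T$ or $Z_{t+1}$ is merged. Since $\delta\le1/2$ and $\nu_t\le1/2$, we have $j_t:=\mathbb P(t\in J)\ge1/4$. With $Q_{\cdot t}$ the $t$-th column of $Q$, define
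$$W^{\rm f}=\sum_{t\in J}\frac{A_t\,Q_{\cdot t}}{j_tQ_{tt}}.$$
For $t\in J$, the transition component does not depend on $A_t$. Given $Z$, this action is thus independent of all states and all other actions. Consequently,
$$\mathbb E[W_t^{\rm f}\chi]=\tfrac a2\,\mathbb E\big[b_t\,\mathbb P(X_t^a=s|Z_t)\big].$$
By Lemma 5, the cost is $\sum_t(j_tQ_{tt})^{-1}\le4TH(0)+o(T)$.

*Slow days.* Let $h$ maximize $\mathbb E[2g^\top h-h^\top Qh]$ over functions of the current mark, and set $W^{\rm s}=A_1Qh$. The first-order condition is $\mathbb E[(Qh)_t|Z_t]=g_t$. Therefore
$$\mathbb E[W_t^{\rm s}\chi]=\tfrac a2\,\mathbb E\big[g_t\,\mathbb P(X_t^a=s|Z_t)\big],$$
and the cost equals the maximum.

To bound it, let $y_t$ be the standard deviation of $h_t(Z_t)$. The variable $g_t$ has mean zero and variance $\nu_t/(1-\nu_t)\le\delta\tau$. Hence $\mathbb E[g_th_t]\le\sqrt{\delta\tau}\,y_t$.

For $s<t$, the event of a reset in $(s,t]$ is independent of $Z_s$. On that event, $Z_t$ is also independent of $Z_s$. Cauchy–Schwarz on the complementary event gives $\mathrm{Cov}(h_s,h_t)\le u^{t-s}y_sy_t$, where $u=\sqrt\lambda$. Put $\tilde Q_{st}=Q_{st}u^{|s-t|}$. As the off-diagonal entries of $Q$ are nonpositive,
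$$\mathbb E\,h^\top Qh\ge\sum_{s,t}Q_{st}\,\mathrm{Cov}(h_s,h_t)\ge y^\top\tilde Qy .$$

The matrix $(u^{|s-t|})$ has eigenvalues at least $(1-u)/(1+u)$, and $Q_{tt}\ge\sigma^{-2}$. By the Schur product theorem, $\tilde Q$ is positive definite, with $\|\tilde Q^{-1}\|$ bounded in $T$. The cost is thus at most $\delta\tau\,\mathbf 1^\top\tilde Q^{-1}\mathbf 1$.

By Lemma 5, the entries of $\tilde Q\mathbf 1$ are bounded and tend to $1/H(u)$ in the interior. So $\|\tilde Q\mathbf 1-\mathbf 1/H(u)\|_2=o(\sqrt T)$, and $\mathbf 1^\top\tilde Q^{-1}\mathbf 1=TH(u)+o(T)$. By Lemma 6, the cost is at most $2\delta\tau TH(\lambda)+o(T)$.

*Combination.* Use $W=2W^{\rm f}$ and $U=0$ on fast days. Use $W=2W^{\rm s}$ and $U_t=2A_t$ on slow days. Since $b_t+g_t=1$, Lemma 3 applies with $k=2$ and
$$v\le T[8H(0)+4\delta\tau H(\lambda)]+o(T)\le16\,TG+o(T).$$
Rate optimality follows from (10) and Theorem 3. ∎

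### A.7 Proof of Theorem 5

The upper bound follows from Proposition 1 and the bound on $\Lambda$ in Theorem 3.

For the lower bound, use states $\{0,+1,-1,\dagger\}$ and start at $0$. From $0$, action $a$ leads to state $a$ with probability $\delta$, and otherwise to $0$. From state $a$, action $a$ leads to $0$ with probability $1/\tau$, and otherwise to $a$. From state $a$, action $-a$ leads to the absorbing state $\dagger$. Set $r_t(a,s)=\theta a\mathbb 1(s\ne\dagger)$.

Constant policies never reach $\dagger$. The MDP admits $Z^{\delta,\tau}$, with $X_t^a=0$ at merged times and $X_t^a=a$ at split times. It has $V_S=0$ and $\mathrm{ATE}=2\theta$.

Fix the day's actions $a_1,\dots,a_T$, and let $x_t=a_t\mathbb 1(S_t\ne\dagger)$. Call time $t$ *safe* if $S_t\in\{0,a_t\}$. An unsafe time is followed by absorption. If $t$ is safe and $a_{t+1}\ne a_t$, then $t+1$ is safe with conditional probability at most $\max(1-\delta,1/\tau)=1-\delta$. The $j$-th switching time is therefore safe with probability at most $(1-\delta)^j$. The number $N$ of nonzero constant runs of $x$ then satisfies
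$$\mathbb EN\le2+\sum_{j\ge1}(1-\delta)^j\le2/\delta .$$

For a run $I$, Lemma 5 gives
$$x_I^\top Q_{II}x_I\le C\int_0^\pi\min(|I|,1/\omega)^2\,\omega^\alpha\,d\omega\le C_\alpha|I|^{1-\alpha}.$$
Use $\kappa=2$, then Hölder's inequality over the runs, then Jensen's inequality:
$$\mathbb E\,x^\top Qx\le2C_\alpha T^{1-\alpha}\,\mathbb EN^\alpha\le2C_\alpha(2/\delta)^\alpha T^{1-\alpha}.$$
This holds for every action sequence. By Lemma 4, it bounds the information in each day of any pre-scheduled design. Inequality (9) completes the proof. ∎
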